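\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Prob}[1]{{\rm Prob}\left\{#1\right\}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\lev}{\operatorname{lev}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dtv}{d_{\rm TV}}
\newcommand{\eps}{\varepsilon}

\title{On the Smallest Singular Value of a Gaussian Tensor\\ near the Boundary Format}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We find the limit law of the smallest singular value of a real standard Gaussian tensor of size $m\times n_1\times\cdots\times n_d$. Here $d\ge2$ is fixed, $n_1\ge\cdots\ge n_d\ge2$, and the excess $\gamma=m-\sum_j(n_j-1)$ satisfies $1\le\gamma=o(n_2/\log m)$. Divided by an explicit scale and raised to the power $\gamma$, the smallest singular value is asymptotically exponential, and the small singular values form a Poisson process in the limit. Both statements come with non-asymptotic error bounds. For the size $(2n-1)\times n\times n$, the scale is asymptotic to $2^{1-n}/\sqrt n$. The results extend to partially symmetric tensors; in particular, the smallest positive C-eigenvalue of an $n\times n\times n$ piezoelectric-type Gaussian tensor is asymptotically exponential on the scale $2^{1-n/2}/\sqrt n$. For the size $m\times n\times n$, we show that the law with this scale fails when $n/\log n\ll\gamma\ll n$.

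\medskip
\noindent{\bf Keywords:} random tensor; smallest singular value; C-eigenvalue; boundary format; Poisson approximation
\end{abstract}

\noindent{\bf AMS subject classifications.} 15A18, 15A69, 60B20, 60G70

\section{Introduction}

Gordon's theorem has two halves: for an $m\times n$ Gaussian matrix with $m\ge n$, the mean of the largest singular value is at most $\sqrt m+\sqrt n$, and the mean of the smallest is at least $\sqrt m-\sqrt n$ \cite[Theorem 5.32]{vershynin}. For square matrices the second half is void, and its place is taken by Edelman's theorem \cite{edelman}, by which the smallest singular value exceeds $t/\sqrt n$ with probability tending to $e^{-t-t^2/2}$. Yang \cite{yang} carried the first half over to singular values and several kinds of eigenvalues of Gaussian tensors. One of his bounds is $3\sqrt n$ for the mean of the largest C-eigenvalue of a piezoelectric-type tensor. Such a tensor is a system of $n$ homogeneous equations in $n$ unknowns, just as a square matrix is. So is a tensor of size $(2n-1)\times n\times n$, in the sense that it has exactly one equation too many to have a solution; this is called the boundary format \cite{gkz}. We ask how small the smallest singular value of such a tensor is, and what replaces Edelman's law.

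It turns out to be exponentially small, and the quadratic term in Edelman's law disappears. For the size $(2n-1)\times n\times n$, the smallest singular value exceeds $2^{1-n}t/\sqrt n$ with probability tending to $e^{-t}$. The same is true of the smallest positive C-eigenvalue, with $2^{1-n/2}$ in place of $2^{1-n}$. More generally, take the size $m\times n_1\times\cdots\times n_d$ with $d\ge2$ fixed and $n_1\ge\cdots\ge n_d\ge2$, and put $\gamma=m-\sum_j(n_j-1)$. When $1\le\gamma=o(n_2/\log m)$, we obtain a Weibull law of shape $\gamma$ with an explicit scale, and Poisson statistics for the small singular values. For the size $m\times n\times n$, the order of this range of $\gamma$ cannot be improved for that scale.

Earlier work mostly concerns the largest singular value, whose leading constant is studied through spin glass methods in \cite{subagtap,dm,bs}. For the smallest one, Gordon's min-max inequality \cite{gordon} and Yang's bound give a lower bound of about $\sqrt m-\sum_j\sqrt{n_j}$, which is negative in our range. Tube estimates \cite{bcl} do apply to the boundary format, through the degree of the hyperdeterminant. For the size $(2n-1)\times n\times n$ they give the lower bound $4^{-n}n^{-O(1)}$, roughly the square of the true value. We know of no earlier limit law for this quantity.

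Several ideas in the proof come from elsewhere. Yakir and Zeitouni \cite{yz} obtained an exponential law for the minimum modulus of a Gaussian trigonometric polynomial in one variable by linearizing near its small values. Subag \cite{subagzero} used second moments to prove concentration for the real zero sets of random polynomial systems in high dimension. Subag and Zeitouni \cite{sz} proved Poisson statistics for the largest Z-eigenvalues of a symmetric Gaussian tensor by perturbing the tensor. Comparing a random instance with a planted one is a method from constraint satisfaction \cite{aco}. Here we plant one small singular value, move it while the others stay almost fixed, and conclude by the Stein--Chen method \cite{bhj}. Only two moments are needed.

\section{Main Results}

Let $\mathcal A\in\R^{m\times n_1\times\cdots\times n_d}$, where all $n_j\ge2$. Its singular values \cite{lim} are the nonnegative critical values of $\ip{\mathcal A}{\mathbf w\otimes\mathbf u_1\otimes\cdots\otimes\mathbf u_d}$ over real unit vectors. Write
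\[
k:=\sum_{j=1}^d(n_j-1),\qquad \gamma:=m-k .
\]
We always assume $\gamma\ge1$; the boundary format is $\gamma=1$. The squared singular values are then the critical values of $\|\mathcal A(\cdot,\mathbf u_1,\dots,\mathbf u_d)\|^2$. We count one singular value for each critical tuple $(\mathbf u_1,\dots,\mathbf u_d)$, up to signs. The smallest is
\[
\sigma(\mathcal A):=\min_{\|\mathbf u_j\|=1}\|\mathcal A(\cdot,\mathbf u_1,\dots,\mathbf u_d)\| .
\]
It is also the Frobenius distance from $\mathcal A$ to the tensors that annihilate some real rank-one tensor. Define
\begin{equation}\label{eq:tau}
\tau:=\left(\frac{\gamma!\,\prod_{j=1}^d\Gamma(n_j/2)}{2^{\gamma/2}\,\pi^{(d-1)/2}\,\Gamma(\frac{m+1}{2})}\right)^{1/\gamma},\qquad
\kappa:=k-\max_j(n_j-1),\qquad \eps:=\frac{\gamma\log m}{\kappa}.
\end{equation}

\begin{theorem}\label{th:min}
Let $d\ge2$ and $\gamma\ge1$, and let the entries of $\mathcal A$ be independent $N(0,1)$ variables. There is a constant $C$, depending only on $d$, such that
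\[
\sup_{t\ge0}\left|\Prob{\sigma(\mathcal A)>t}-e^{-(t/\tau)^\gamma}\right|\le C\eps^{1/4}.
\]
\end{theorem}

Let $N(a)$ be the number of singular values not exceeding $T_a:=\tau a^{1/\gamma}$. Let $\mathcal N(a)$, $a\ge0$, be a Poisson process of rate one, and let $\dtv$ denote the total variation distance between laws.

\begin{theorem}\label{th:poisson}
In the setting of Theorem \ref{th:min}, for any $0<a_1<\cdots<a_s$,
\[
\dtv\big((N(a_i))_{i\le s},\,(\mathcal N(a_i))_{i\le s}\big)\le Cs^2(1+a_s)^2\eps^{1/3}.
\]
\end{theorem}

Thus, as $\eps\to0$, the small singular values do not repel each other, in contrast with those of a matrix. Theorem \ref{th:min} specializes as follows.

\begin{corollary}\label{cor:three}
Let $\mathcal A$ be a standard Gaussian tensor of size $(2n-2+\gamma)\times n\times n$, and let $n\to\infty$.
\begin{enumerate}
\item[(i)] If $\gamma=1$, then $\Prob{2^{n-1}\sqrt n\,\sigma(\mathcal A)>t}\to e^{-t}$ for $t\ge0$.
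\item[(ii)] If $\gamma\to\infty$ and $\gamma=o(n/\log n)$, then
\[
\tau\sim\frac{\gamma}{e\sqrt{2n}}\,2^{-n/\gamma}\qquad\text{and}\qquad
\Prob{\gamma\big(\sigma(\mathcal A)/\tau-1\big)>t}\to\exp(-e^t),\quad t\in\R .
\]
\end{enumerate}
\end{corollary}

The logarithm in the condition on $\gamma$ is needed.

\begin{proposition}\label{prop:sharp}
For the tensors of Corollary \ref{cor:three}, suppose that $\gamma=o(n)$ and $\gamma\log n/n\to\infty$. Then $(\sigma(\mathcal A)/\tau)^\gamma\to\infty$ in probability.
\end{proposition}

We next allow symmetries. Given positive integers $p_1,\dots,p_d$, let $V:=\bigotimes_j(\R^{n_j})^{\otimes p_j}$. A \emph{Gaussian tensor of type $(p_1,\dots,p_d)$} is obtained from a standard Gaussian tensor in $\R^m\otimes V$ by averaging over the permutations within each group of $p_j$ indices. Its singular values are defined as above, with $\mathbf u_j^{\otimes p_j}$ in place of $\mathbf u_j$, and $k,\gamma$ are unchanged. For $d=1$ this is a system of $m$ Kostlan forms of degree $p_1$.

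\begin{theorem}\label{th:sym}
Let $d\ge1$, $p:=\sum_jp_j\ge2$ and $\gamma\ge1$. The conclusions of Theorems \ref{th:min} and \ref{th:poisson} hold for Gaussian tensors of type $(p_1,\dots,p_d)$, with $C$ depending only on $p$, if in \eqref{eq:tau} we multiply $\tau$ by $\prod_jp_j^{-(n_j-1)/(2\gamma)}$ and set $\kappa:=k-\max_j\frac{n_j-1}{p_j}$.
\end{theorem}

The piezoelectric-type Gaussian tensor of \cite{yang} has size $n\times n\times n$ and satisfies $\mathcal A_{ijl}=\mathcal A_{ilj}$. Up to this symmetry its entries are independent centered normal variables, of variance $2$ if $j=l$ and $1$ otherwise. Its C-eigenvalues \cite{cjq} are the critical values of $\ip{\mathcal A}{\mathbf w\otimes\mathbf u\otimes\mathbf u}$ over unit vectors.

\begin{corollary}\label{cor:piezo}
Let $\lambda_1\le\lambda_2\le\cdots$ be the positive C-eigenvalues of this tensor. As $n\to\infty$, the points $2^{n/2-1}\sqrt n\,\lambda_i$ converge in distribution to a Poisson process of rate one on $[0,\infty)$. In particular, $\Prob{2^{n/2-1}\sqrt n\,\lambda_1>t}\to e^{-t}$ for $t\ge0$.
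\end{corollary}

\begin{remark}
For a square matrix, \eqref{eq:tau} gives $\tau\sim n^{-1/2}$ and $\kappa=0$, so by Edelman's theorem some condition on $\kappa$ is necessary. Our results do not cover $0<\kappa=O(\log m)$. They concern distributions, and we do not claim convergence of $\E\sigma(\mathcal A)/\tau$.
\end{remark}

\subsection{Proofs}

We work in the setting of Theorem \ref{th:sym}, which contains the other two theorems. Symmetrization does not change the singular values, so we replace $\mathcal A$ by a standard Gaussian matrix $A:V\to\R^m$. Put $k_j=n_j-1$. Let $X$ be the set of tensors $x=\bigotimes_j\mathbf u_j^{\otimes p_j}$ with $\|\mathbf u_j\|=1$, taken up to sign, with the metric $\dist(x,y)=(1-\ip xy^2)^{1/2}$. It is a manifold of dimension $k$, and the volume it inherits from $V$ is
\[
|X|=\prod_j\frac{p_j^{k_j/2}\pi^{n_j/2}}{\Gamma(n_j/2)} .
\]
A \emph{singular point} is a critical point $x$ of $\|Ax\|^2$ on $X$. Its \emph{value} is $\|Ax\|$, and its \emph{level} is $\lev(x)=(\|Ax\|/\tau)^\gamma$. Thus $N(a)$ counts the singular points of level at most $a$. Constants $C$ depend only on $p$ and may change from line to line.

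Around $x$ we use the chart
\[
\Phi(h)=\bigotimes_j\left(\frac{\mathbf u_j+h_j/\sqrt{p_j}}{\|\mathbf u_j+h_j/\sqrt{p_j}\|}\right)^{\otimes p_j},\qquad h=(h_j)\in\bigoplus_j\mathbf u_j^\perp\cong\R^k .
\]
Its differential $U_x=D\Phi(0)$ is an isometry onto the tangent space, which is orthogonal to $x$. Also $\|D^2\Phi(h)\|\le C$ for $\|h\|\le1$, and $\dist(x,\Phi(h))^2=1-\prod_j(1+\|h_j\|^2/p_j)^{-p_j}$. Let $G_x=AU_x$, let $\Pi_x$ be the orthogonal projection onto its range, and put $t(x)=\|(I-\Pi_x)Ax\|$. A point $x$ is singular exactly when $\Pi_xAx=0$.

For an $m\times k$ matrix $G$, let $J(G)=\det(G^\top G)^{1/2}$, and let $s_{\min}(G)$ be its least singular value. We often use the following fact. If $\|G'-G\|\le\theta s_{\min}(G)$, where $s_{\min}(G)>0$ and $\theta<1$, then the projections $\Pi,\Pi'$ onto the two ranges satisfy
\begin{equation}\label{eq:pert}
\|\Pi'-\Pi\|\le\theta,\qquad\text{and}\qquad(1-\theta)^k\le J(G')/J(G)\le(1+\theta)^k .
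\end{equation}
For standard Gaussian $G$, we have $\bar J:=\E J(G)=\prod_{l=\gamma+1}^m\E\chi_l=2^{k/2}\Gamma(\frac{m+1}2)/\Gamma(\frac{\gamma+1}2)$, where $\chi_l$ is a chi variable with $l$ degrees of freedom. With $\omega_l$ the volume of the unit ball of $\R^l$, the duplication formula gives
\begin{equation}\label{eq:scale}
\tau^{-\gamma}=\frac{2^{\gamma/2}\,\Gamma(\frac{m+1}2)}{\pi^{(k+1)/2}\,\gamma!}\,|X|=(2\pi)^{-m/2}\,\omega_\gamma\,\bar J\,|X| .
\end{equation}

The theorems are trivial unless $\eps$ is below a small constant depending on $p$, and we assume this until they are proved. Then $m$ is large, $\gamma\le\kappa\le k$, and $1/m\le\log m/\kappa\le\eps$. Set
\[
M=m^{p+3},\qquad\delta=M^{-5},\qquad\zeta_0=10\log m/\kappa .
\]

The first lemma concerns two points $x=\bigotimes_j\mathbf u_j^{\otimes p_j}$ and $y=\bigotimes_j\mathbf v_j^{\otimes p_j}$. Write
\[
q_j=\ip{\mathbf u_j}{\mathbf v_j},\qquad\zeta=\ip xy=\prod_jq_j^{p_j},\qquad r_j=q_j^{p_j-1}\prod_{i\ne j}q_i^{p_i},\qquad r=\max_j|r_j| .
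\]
Let $K(x,y)=(1-\zeta^2)^{-m/2}m^{r^2}$ if $\dist(x,y)\ge\delta$, and $K(x,y)=1$ otherwise. Note that $K\ge1$.

\begin{lemma}\label{lem:overlap}
We have $T_{2m}\le M^{-20}$. If $x,y$ are independent and uniform on $X$, then $\Prob{|\zeta|>\zeta_0}\le1/m$ and $\E K\le1+C\eps$.
\end{lemma}

\begin{proof}
Let $\beta_l=\E\zeta^{2l}$. The $q_j$ are independent and $\E q_j^{2l}=\prod_{i=0}^{l-1}(1+\frac{k_j}{2i+1})^{-1}$. Hence
\begin{equation}\label{eq:ratio}
\frac{\beta_{l-1}}{\beta_l}\ge\prod_j\Big(1+\frac{k_j}{2lp_j}\Big)^{p_j}\ge1+\frac k{2l}+\frac{k^2-\sum_jk_j^2/p_j}{8l^2}\ge1+\frac k{2l}+\frac{k\kappa}{8l^2}.
\end{equation}
In particular $\beta_l\le(8l^2/\kappa^2)^l$. Markov's inequality with $l=\lceil\log m\rceil$ gives the bound on $\zeta$.

Let $L=\lfloor\kappa/96\rfloor$, so that $4^{-L}\le4e^{-\kappa/70}=4m^{-\gamma/(70\eps)}$. By \eqref{eq:ratio}, $\beta_l\le4^{-L}\prod_{i=1}^l\frac{2i}{2i+k}$ for $l\ge L$. As $l\to\infty$, this product is asymptotic to $\Gamma(\frac k2+1)l^{-k/2}$, while $\beta_l\sim(\pi/l)^{k/2}/|X|$. Therefore $|X|\ge4^L\pi^{k/2}/\Gamma(\frac k2+1)$, and \eqref{eq:scale} yields $\tau^\gamma\le2\cdot\gamma!\,4^{-L}$. Thus $\tau\le8m^{1-1/(70\eps)}$, which gives $T_{2m}\le2m\tau\le M^{-20}$.

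For the last claim, let $\eta=\delta^2/m^2$ and
\[
\Omega=\big(1-(1-\eta)\zeta^2\big)^{-m/2}=\sum_{l\ge0}\frac{(m/2)_l}{l!}(1-\eta)^l\zeta^{2l},
\]
where $(\cdot)_l$ is the rising factorial. Then $K\le(1+1/m)\,\Omega\, m^{r^2}$. Write $\Omega=1+\Omega_1+\Omega_2$, where $\Omega_1$ collects the terms $1\le l\le L$. By \eqref{eq:ratio}, the numbers $c_l=(m/2)_l\,\beta_l/l!$ satisfy
\[
\frac{c_l}{c_{l-1}}\le\frac{2l+m-2}{2l+k+k\kappa/(4l)} .
\]
This is at most $1+\frac\gamma{2l}$ for every $l$, and at most $12l/\kappa\le1/4$ for $l\le2L$. Since $(m/2)_l^2\le(m/2)_{2l}$, the $l$-th term of $\Omega_1$ has second moment at most $\binom{2l}lc_{2l}\le C4^{-l}\kappa^{-2}$. Consequently,
\[
\|\Omega_1\|_{L^2}\le\frac C\kappa,\qquad
\E\Omega_2\le4^{-L}\sum_{l\ge0}(1-\eta)^l\prod_{i=1}^l\Big(1+\frac\gamma{2i}\Big)=4^{-L}\eta^{-\gamma/2-1}\le m^{-2}.
\]
The variable $r_j$ is the $\zeta$ of the type in which $p_j$ is lowered by one, the $j$-th factor being deleted if $p_j=1$. That type has dimension at least $\kappa$, so the linear term in \eqref{eq:ratio} gives $\E r_j^{2l}\le l!\,(2/\kappa)^l$. Summing the exponential series, we get $\E m^{2r^2}\le1+\sum_j(\E m^{2r_j^2}-1)\le1+C\eps$. Finally,
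\[
\E\,\Omega m^{r^2}\le\|1+\Omega_1\|_{L^2}\|m^{r^2}\|_{L^2}+m\,\E\Omega_2\le1+C\eps.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:det}
Let $U,U':\R^k\to V$ be isometries, and let $\rho_1\ge\cdots\ge\rho_k$ be the singular values of $U^\top U'$. Then
\[
\E\,J(AU)J(AU')\le\bar J^2\prod_{i=1}^k\Big(1+\frac{\rho_i^2}{m-i+1}\Big).
\]
In particular, $\E J(AU)^2\le m\bar J^2$.
\end{lemma}

\begin{proof}
We may assume $U^\top U'=\operatorname{diag}(\rho_i)$. The pairs $(g_i,g_i')$ of $i$-th columns of $AU$ and $AU'$ are then independent, and $\E g_ig_i'^\top=\rho_iI$. Each $J$ is the product over $i$ of the distance from the $i$-th column to the span of the preceding ones. Given the preceding pairs, the two $i$-th distances have the law of $\chi_l$, $l=m-i+1$, and they are even functions of $g_i$ and $g_i'$. Their Hermite expansions have no linear term, so their conditional covariance is at most $\rho_i^2\operatorname{Var}\chi_l$. From $\E\chi_l\,\E\chi_{l+1}=l$ and $\E\chi_{l+1}\le\sqrt{l+1}$, we get $\operatorname{Var}\chi_l\le(\E\chi_l)^2/l$. Now integrate out the pairs from the last to the first.
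\end{proof}

\begin{lemma}\label{lem:kr}
The expected number of singular points with level in an interval $\mathcal I\subset[0,2m]$ is at most $(1+1/m)|\mathcal I|$.
\end{lemma}

\begin{proof}
We apply the Kac--Rice formula \cite[Theorems 6.2, 6.4 and Proposition 6.5]{aw} to the smooth Gaussian field $H(\mathbf w,x)=\ip{\mathbf w}{Ax}$, $\mathbf w\in S^{m-1}$, fixing the sign of $x$ locally. At a given point, $H$ and its gradient form a standard Gaussian vector in $\R^{m+k}$. The Hessian is
\[
\begin{pmatrix}-HI&G\\G^\top&S-HI\end{pmatrix}.
\]
Here $G$ is the $(m-1)\times k$ component of $G_x$ orthogonal to $\mathbf w$, and $S$ is the second fundamental form of $X$ in the unit sphere of $V$, paired with $A^\top\mathbf w$. The value, the gradient, $G$ and $S$ involve mutually orthogonal components of $A$, so they are independent. The matrix $G$ is standard Gaussian, and the entries of $S$ are centered normal with variances at most $C$.

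Let $W=G^\top G$. At $H=t>0$, the Hessian has absolute determinant $t^{\gamma-1}|\det(W+tS-t^2I)|$. Also $\E\det W=(m-1)!/(\gamma-1)!$, and \eqref{eq:scale} and the duplication formula give
\[
|X|\,|S^{m-1}|\,(2\pi)^{-(m+k)/2}\,\E\det W=\gamma\tau^{-\gamma}.
\]
Hence, for any format with $\gamma\ge1$ and any interval $\mathcal I$, the expected number equals
\begin{equation}\label{eq:kr}
\int_{\mathcal I}e^{-T_a^2/2}\;\frac{\E|\det(W+T_aS-T_a^2I)|}{\E\det W}\,da .
\end{equation}
Expanding in principal minors gives, for $\theta\ge0$,
\begin{equation}\label{eq:minors}
\E\det(W+\theta I)=\sum_{l=0}^k\binom kl\theta^l\frac{(m-1)!}{(\gamma-1+l)!}\le e^{k\theta/\gamma}\,\E\det W .
\end{equation}
By Weyl's inequality, $|\det(W+tS-t^2I)|\le\det(W+(t\|S\|+t^2)I)$. So the integrand in \eqref{eq:kr} is at most $\E\exp(kT_a\|S\|+kT_a^2)$. This is at most $1+1/m$ when $T_a\le M^{-20}$, since $\|S\|\le\sum_{i,j}|S_{ij}|$.
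\end{proof}

For second moments, we replace the count of singular points by a volume. Call $x$ \emph{$R$-regular} if $\|A\|_F\le R$ and $s_{\min}(G_x)\ge1/R$. For an $m\times k$ matrix $G$ of rank $k$, with projection $\Pi$ onto its range, define the cylinder
\[
\mathcal C(G)=\{z\in\R^m:\ \|\Pi z\|\le1,\ \|(I-\Pi)z\|\le1\}.
\]
Its volume is $\omega_k\omega_\gamma$. For $0<a\le m$, define a random measure on $X$ by
\[
\mu_a(dx)=\mathbf 1\{x\in X_a\}\,\frac{J(G_x)\,dx}{\omega_kT_a^k},\qquad
X_a=\{x:\ x\text{ is $M$-regular and }Ax\in T_a\mathcal C(G_x)\}.
\]
The next lemma is deterministic.

\begin{lemma}\label{lem:lin}
\begin{enumerate}
\item[(i)] Let $0<T\le M^{-20}$, and let $x$ be $3M$-regular with $\|Ax\|\le2T$. Then exactly one singular point $x^*$ lies within distance $3\delta$ of $x$, and
\[
\dist(x,x^*)\le CM^3T\le M^{-16},\qquad\big|\|Ax^*\|-t(x)\big|\le M^{-10}T .
\]
If $x$ is $M$-regular, then $x^*$ is $2M$-regular.
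\item[(ii)] For a singular point $y$ and $0<a\le m$, let $\nu_a(y)=\mu_a\{x\in X_a:x^*=y\}$. Then
\[
\nu_a(y)\le(1+1/m)\,\mathbf 1\{\lev(y)\le(1+1/m)a\}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $F=A\Phi$. On the ball $\|h\|\le4\delta$, we have $\|D^2F\|\le CM$, hence $s_{\min}(DF)\ge1/(4M)$ and $\|F\|\le CM^{-4}$. The Hessian of $\frac12\|F\|^2$ is $DF^\top DF+\ip F{D^2F}$, which is therefore at least $I/(20M^2)$ on this ball. The gradient at $0$ has norm at most $6MT$. By strong convexity, the ball contains exactly one critical point, and its norm is at most $CM^3T$.

Now let $\|h\|\le CM^3T$ and $x'=\Phi(h)$. Then
\[
\|DF(h)-G_x\|\le CM^4T,\qquad\|F(h)\|\le CM^4T,\qquad\|F(h)-Ax-G_xh\|\le CM^7T^2 .
\]
The first bound gives the claim on regularity and, by \eqref{eq:pert}, $\|\Pi_{x'}-\Pi_x\|\le CM^5T$. It follows that
\begin{equation}\label{eq:lin}
|t(x')-t(x)|+\|\Pi_{x'}Ax'-\Pi_xAx-G_xh\|\le CM^9T^2\le M^{-10}T .
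\end{equation}
Taking $x'=x^*$, for which $t(x^*)=\|Ax^*\|$, proves (i).

(ii) Let $T=T_a$ and suppose $\nu_a(y)>0$. By (i), $y$ is $2M$-regular and $\|Ay\|\le(1+M^{-10})T$, which bounds its level. Center the chart at $y$. The points $x=\Phi(h)\in X_a$ with $x^*=y$ have $\|h\|\le CM^3T$. Since $\Pi_yAy=0$, \eqref{eq:lin} shows that they lie in the ellipsoid $\|G_yh\|\le(1+M^{-10})T$, of volume $(1+M^{-10})^k\omega_kT^k/J(G_y)$. At these points, \eqref{eq:pert} gives
\[
J(G_x)\,dx=J(DF(h))\,dh\le(1+CM^5T)^kJ(G_y)\,dh .
\]
Thus $\nu_a(y)\le(1+M^{-10})^{2k}\le1+1/m$.
\end{proof}

We now define the planted model. Let $\xi$ be uniform on $X$. Given $\xi$, let $B$ have the law of $A(I-\xi\xi^\top)$ reweighted by the density $J(BU_\xi)/\bar J$. Given both, let $z$ be uniform on $\mathcal C(BU_\xi)$. Set
\[
A_a=B+T_a\,z\,\xi^\top,\qquad0<a\le m .
\]
The same triple $(\xi,B,z)$ is used for every $a$.

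\begin{lemma}\label{lem:plant}
With probability at least $1-C/m$, the point $\xi$ is $M$-regular for every $A_a$. For $0<a\le m$, we have $\E\mu_a(X)\le a$, and for measurable $f$ with $|f|\le1$,
\begin{align}
\Big|\E\int f(A,x)\,\mu_a(dx)-a\,\E f(A_a,\xi)\Big|&\le Ca/m,\label{eq:plant}\\
\E\sum_{y\ {\rm singular}}\big|\nu_a(y)-\mathbf 1\{\lev(y)\le a\}\big|&\le Ca/m.\label{eq:count}
\end{align}
\end{lemma}

\begin{proof}
The matrix $A$ has at most $m^{p+1}$ entries, so $\Prob{\|A\|_F>M-1}\le m^{-3}$. If $s_{\min}(G_x)<1/M$, then some column of $G_x$ is within $\sqrt k/M$ of the span of the others. For fixed $x$, this has probability at most $k^{3/2}/M\le m^{-3}$. By the Cauchy--Schwarz inequality and Lemma \ref{lem:det}, these events have probability at most $C/m$ after reweighting. This proves the first claim, because $A_aU_\xi=BU_\xi$ and $\|A_a-B\|_F\le1$.

For fixed $x$, the vector $Ax$ is standard Gaussian and independent of $A(I-xx^\top)$, which determines $G_x$. By Fubini's theorem and \eqref{eq:scale},
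\[
\E\int f(A,x)\,\mu_a(dx)=a\,\E\Big[e^{-T_a^2\|z\|^2/2}f(A_a,\xi)\,\mathbf 1\{\xi\text{ is $M$-regular for }A_a\}\Big].
\]
This gives $\E\mu_a(X)\le a$ and \eqref{eq:plant}. In particular $\E\sum_y\nu_a(y)\ge(1-C/m)a$.

Let $\bar\nu_a(y)$ be the upper bound in Lemma \ref{lem:lin}(ii). By Lemma \ref{lem:kr}, $\E\sum_y\bar\nu_a(y)\le(1+C/m)a$ and $\E\sum_y(\bar\nu_a(y)-\mathbf 1\{\lev(y)\le a\})\le Ca/m$. Since $\bar\nu_a$ dominates both $\nu_a$ and the indicator, \eqref{eq:count} follows.
\end{proof}

For $1\le b\le a\le m$, call a matrix \emph{$(a,b)$-good} if each of its singular points $y$ of level at most $b$ is $2M$-regular and satisfies $|\ip y{y'}|\le2\zeta_0$ for every other singular point $y'$ of level at most $a$.

\begin{lemma}\label{lem:two}
For $0<a\le m$,
\begin{equation}\label{eq:tv}
\E\mu_a(X)^2\le2a+(1+C\eps)a^2,\qquad\dtv(A_a,A)\le C(a^{-1/2}+\eps^{1/2}).
\end{equation}
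For $1\le b\le a\le m$, the matrix $A$ is $(a,b)$-good with probability at least $1-Cab\eps$.
\end{lemma}

\begin{proof}
We first show that for $0<a,b\le m$ and any Borel set $D$ of pairs at distance at least $\delta$,
\begin{equation}\label{eq:two}
\E(\mu_a\otimes\mu_b)(D)\le ab\big(|D|/|X|^2+C\eps\big).
\end{equation}
Fix $(x,y)\in D$, and let $Q$ be the orthogonal projection onto $\{x,y\}^\perp$. Put $G_x^0=AQU_x$ and $G_y^0=AQU_y$. If $x\in X_a$ and $y\in X_b$, then $\|A(I-Q)\|\le CM^{-20}/\delta=CM^{-15}$. By \eqref{eq:pert}, $G_x^0$ then has rank $k$, and
\[
Ax\in(1+M^{-10})T_a\,\mathcal C(G_x^0),\qquad J(G_x)\le(1+1/m)J(G_x^0).
\]
The same holds for $y$. The pair $(Ax,Ay)$ is independent of $AQ$, and its density is at most $(2\pi)^{-m}(1-\zeta^2)^{-m/2}$. Integrating it out and using \eqref{eq:scale}, we find that the density of $\E(\mu_a\otimes\mu_b)$ at $(x,y)$ is at most
\begin{equation}\label{eq:dens}
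\Big(1+\frac Cm\Big)\frac{ab}{|X|^2}\,(1-\zeta^2)^{-m/2}\;\frac{\E\,J(G_x^0)J(G_y^0)}{\bar J^2}.
\end{equation}

We may assume that $QU_x$ and $QU_y$ have rank $k$. Let $U,U'$ be isometries onto their ranges. Since $Q$ is a contraction, $J(G_x^0)\le J(AU)$ and $J(G_y^0)\le J(AU')$. Consider the vectors $h$ with $h_j\perp\mathbf u_j,\mathbf v_j$ for all $j$; they form a space of dimension at least $k-d$. For two such vectors $h,h'$, the projection $Q$ fixes $U_xh$ and $U_yh'$, and
\[
\ip{U_xh}{U_yh'}=\sum_jr_j\ip{h_j}{h_j'}\le r\|h\|\|h'\| .
\]
So all but at most $2d$ singular values of $U^\top U'$ are at most $r$. By Lemma \ref{lem:det}, the last factor in \eqref{eq:dens} is at most $(1+C/m)m^{r^2}$. The density is therefore at most $(1+C/m)abK(x,y)/|X|^2$. Since $K\ge1$ and $\E(K-1)\le C\eps$, this proves \eqref{eq:two}.

By Lemma \ref{lem:lin}(i), points $x\in X_a$ and $y\in X_b$ at distance less than $\delta$ have $x^*=y^*$. By part (ii), such pairs contribute at most $2\mu_a(X)$ to $\mu_a(X)^2$. With \eqref{eq:two}, this gives the first bound in \eqref{eq:tv}. Hence $\E(\mu_a(X)/a-1)^2\le2/a+C\eps$, and the second bound follows from \eqref{eq:plant} with $f$ depending on $A$ alone.

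Finally, by \eqref{eq:count}, outside an event of probability $Ca/m$ we have $\nu_a\ge1/2$ at all singular points of level at most $a$, and $\nu_b\ge1/2$ at those of level at most $b$. These points are then $2M$-regular. A pair violating goodness forces $(\mu_a\otimes\mu_b)(D)\ge1/4$ for $D=\{\dist\ge\delta,\ |\zeta|>\zeta_0\}$. By \eqref{eq:two} and Lemma \ref{lem:overlap}, this has probability at most $Cab\eps$.
\end{proof}

By \eqref{eq:tv}, a singular point planted at a high level cannot be detected. We now lower its level and check that the other singular values barely move.

\begin{proof}[Proof of Theorems \ref{th:min}, \ref{th:poisson} and \ref{th:sym}]
Put $b=a_s+1$, $\Lambda=\eps^{-2/3}$ and $\Delta=7\zeta_0T_\Lambda$. We may assume that $b^2\eps^{1/3}$ is below a small constant, so that $b\le\Lambda\le m/2$. We have $\gamma\Delta/\tau=70\eps\Lambda^{1/\gamma}\le70\eps^{1/3}$. Hence the values within $\Delta$ of $T_{a_i}$ correspond to an interval of levels of length at most $Cb\eps^{1/3}\le1$. In particular, $T_{a_s}+\Delta\le T_b$.

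Let $\mathbf N(A)=(N(a_i))_{i\le s}$, and let $\mathbf N^!(A,x)$ be the same vector with the singular points within distance $\delta$ of $x$ left out. Fix $0<a\le a_s$. We claim that
\begin{equation}\label{eq:palm}
a\,\dtv\big(\mathbf N^!(A_a,\xi),\,\mathbf N(A)\big)\le Csb^2\eps^{1/3}.
\end{equation}
Consider the following four events in the planted model.
\begin{enumerate}
\item[(a)] The point $\xi$ is $M$-regular for $A_a$ and $A_\Lambda$. This fails with probability at most $C/m$. When it holds, each of the two matrices has exactly one singular point within $3\delta$ of $\xi$. It lies within $M^{-16}$ of $\xi$, and its level is at most $b$ for $A_a$ and at most $2\Lambda$ for $A_\Lambda$.
\item[(b)] For $A_\Lambda$, we have $t(\xi)>T_b$. Since $(t(\xi)/T_\Lambda)^\gamma$ is uniform on $[0,1]$, this fails with probability $b/\Lambda$. With (a), it implies that the singular point of $A_\Lambda$ near $\xi$ has value greater than $T_b-\Delta\ge T_{a_s}$, so that $\mathbf N^!(A_\Lambda,\xi)=\mathbf N(A_\Lambda)$.
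\item[(c)] The matrix $A_\Lambda$ is $(2\Lambda,b)$-good and has no singular value within $\Delta$ of any $T_{a_i}$. By Lemmas \ref{lem:kr} and \ref{lem:two}, including the bound $\dtv(A_\Lambda,A)\le C\eps^{1/3}$, this fails with probability at most $Csb\eps^{1/3}$.
\item[(d)] The matrix $A_a$ is $(b,b)$-good. By \eqref{eq:plant}, the Cauchy--Schwarz inequality and Lemma \ref{lem:two}, $a$ times the probability of failure is at most
\[
\big(\E\mu_a(X)^2\big)^{1/2}(Cb^2\eps)^{1/2}+Ca/m\le Cb^2\eps^{1/2}.
\]
\end{enumerate}

Suppose that all four hold. Let $A'$ be either of $A_a,A_\Lambda$, and let $A''$ be the other. Take a singular point $y$ of $A'$, of level at most $a_s$, with $\dist(y,\xi)>\delta$. By goodness, $y$ is $2M$-regular for $A'$ and $|\ip\xi y|\le3\zeta_0$. Since $A''-A'=\pm(T_\Lambda-T_a)z\xi^\top$,
\[
\|A''-A'\|\le2T_\Lambda,\qquad\|(A''-A')y\|\le6\zeta_0T_\Lambda .
\]
So $y$ is $3M$-regular for $A''$ and $\|A''y\|\le2T_\Lambda$. By \eqref{eq:pert}, the quantity $t(y)$ computed for $A''$ differs from $\|A'y\|$ by at most $6\zeta_0T_\Lambda+CMT_\Lambda^2$. Lemma \ref{lem:lin}(i) then gives a singular point $y^*$ of $A''$ with
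\[
\dist(y,y^*)\le M^{-16},\qquad\big|\|A''y^*\|-\|A'y\|\big|\le\Delta .
\]
The point $y^*$ is nearly orthogonal to $\xi$, so $\dist(y^*,\xi)>\delta$. The map $y\mapsto y^*$ is injective, because by Lemma \ref{lem:lin}(i) the points $y$ are more than $3\delta$ apart. One of the two values $\|A'y\|$, $\|A''y^*\|$ is a singular value of $A_\Lambda$, so by (c) they lie on the same side of every $T_{a_i}$. Thus $\mathbf N^!(A',\xi)\le\mathbf N^!(A'',\xi)$ in each coordinate. Exchanging the two matrices and using (b), we obtain
\[
\mathbf N^!(A_a,\xi)=\mathbf N^!(A_\Lambda,\xi)=\mathbf N(A_\Lambda).
\]
The probability bounds above and $\dtv(A_\Lambda,A)\le C\eps^{1/3}$ now give \eqref{eq:palm}.

Let $\mathbf N^{(y)}$ be the vector $\mathbf N(A)$ with the singular point $y$ left out. For $x\in X_a$, we have $\mathbf N^!(A,x)=\mathbf N^{(x^*)}$. Therefore \eqref{eq:count}, \eqref{eq:plant} and \eqref{eq:palm} show that, for any $g$ with $|g|\le1$,
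\[
\Big|\E\sum_{\lev(y)\le a}g(\mathbf N^{(y)})-a\,\E g(\mathbf N(A))\Big|\le Csb^2\eps^{1/3}.
\]
Let $a_0=0$ and $Y_i=N(a_i)-N(a_{i-1})$, noting that $N(0)=0$ almost surely by Lemma \ref{lem:kr}. We subtract the cases $a=a_i$ and $a=a_{i-1}$, and regard $g$ as a function of $Y=(Y_1,\dots,Y_s)$. With $e_i$ the $i$-th coordinate vector, this gives
\begin{equation}\label{eq:stein}
\big|\E\,Y_i\,g(Y-e_i)-(a_i-a_{i-1})\,\E g(Y)\big|\le Csb^2\eps^{1/3}.
\end{equation}
For $\lambda>0$ and $E\subset\mathbb Z_{\ge0}$, the Stein equation $\lambda f(j+1)-jf(j)=\mathbf 1_E(j)-{\rm Poi}_\lambda(E)$ has a solution with $|f|\le1$ \cite[Lemma 1.1.1]{bhj}. Use it in \eqref{eq:stein} with $\lambda=a_i-a_{i-1}$ and $g(Y)=f(Y_i+1)$, letting $E$ depend on the other coordinates. It follows that replacing $Y_i$ by an independent Poisson variable of mean $a_i-a_{i-1}$ changes the law of $Y$ by at most $Csb^2\eps^{1/3}$ in total variation. Each replacement is a Markov kernel and so does not increase this distance. Making the $s$ replacements in turn proves the bound of Theorem \ref{th:poisson}.

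For $s=1$, this bound gives $|\Prob{\sigma(\mathcal A)>T_a}-e^{-a}|\le C(1+a)^2\eps^{1/3}$, which is at most $C\eps^{1/4}$ for $a\le\log(1/\eps)$. For larger $a$, both terms on the left are at most $C\eps^{1/4}$ by monotonicity. This proves the bound of Theorem \ref{th:min}, and with it Theorem \ref{th:sym}.
\end{proof}

\begin{proof}[Proof of Corollaries \ref{cor:three} and \ref{cor:piezo}]
For the size $(2n-2+\gamma)\times n\times n$, we have $\kappa=n-1$, and the duplication formula turns \eqref{eq:tau} into
\[
\tau^{-\gamma}=\frac{2^{n-1}}{\gamma!}\,\E\chi_n\prod_{l=2n}^{m}\E\chi_l .
\]
Thus $\tau^{-1}\sim2^{n-1}\sqrt n$ for $\gamma=1$. By Stirling's formula,
\begin{equation}\label{eq:asym}
\tau\sim\frac{\gamma}{e\sqrt{2n}}\,2^{-n/\gamma}\qquad\text{whenever }\gamma\to\infty\text{ and }\gamma=o(n).
\end{equation}
Corollary \ref{cor:three} follows from Theorem \ref{th:min}, using $(1+t/\gamma)^\gamma\to e^t$ in part (ii).

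The piezoelectric-type tensor is $\sqrt2$ times a Gaussian tensor of type $(2)$ with $m=n_1=n$. For the latter, $\gamma=1$, $\kappa=(n-1)/2$ and $\tau^{-1}=2^{(n-1)/2}\,\E\chi_n$. So Corollary \ref{cor:piezo} follows from Theorem \ref{th:sym}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
By \eqref{eq:asym}, $\tau=n^{1/2-o(1)}\to\infty$. Fix $b>0$, so that $T_b\le2\tau$ for large $n$. We use the notation of the proof of Lemma \ref{lem:kr}. Here
\[
S=\begin{pmatrix}0&Z\\Z^\top&0\end{pmatrix},
\]
with $Z$ standard Gaussian of size $(n-1)\times(n-1)$. At a singular point of value $t$, the Hessian of $\frac12\|Ax\|^2$ is $W_t=W+tS-t^2I$, and at a minimum it is positive semidefinite. Counting only such points in \eqref{eq:kr} gives
\[
\Prob{\sigma(\mathcal A)\le T_b}\le\int_0^be^{-T_a^2/2}\,\psi(T_a)\,da,\qquad
\psi(t)=\frac{\E\big[\det W_t\;\mathbf 1\{W_t\succeq0\}\big]}{\E\det W}.
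\]
Let $\mathcal E$ be the event $s_{\min}(G)\ge\gamma/(4\sqrt m)$. Since $\sqrt{m-1}-\sqrt k\ge(\gamma-1)/(2\sqrt m)$, Gordon's theorem and Gaussian concentration give $\Prob{\mathcal E^c}\le e^{-c\gamma^2/n}$ for an absolute constant $c>0$.

If $W_t\succeq0$, then $\det W_t\le\det W\exp(t\tr W^{-1}S)$. Given $W$, on $\mathcal E$, the centered normal variable $\tr W^{-1}S$ has variance at most $2\tr W^{-2}\le Cm^3/\gamma^4=o(1)$. So $\mathcal E$ contributes at most $e^{t^2/4}$ to $\psi(t)$ for large $n$.

On $\mathcal E^c$, we bound $\det W_t$ by $\det(W+t\|S\|I)$ and expand in principal minors of $W$. Each minor is a product of independent chi-square variables with distinct degrees of freedom less than $m$, so its $L^2$ norm is at most $m$ times its mean. By the Cauchy--Schwarz inequality and \eqref{eq:minors}, $\mathcal E^c$ contributes at most
\[
m\,e^{-c\gamma^2/(2n)}\,\E e^{kt\|Z\|/\gamma}\le m\exp\big(-c\gamma^2/(2n)+Cn2^{-n/\gamma}\big)
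\]
for $t\le2\tau$. Here we used $\E e^{\theta\|Z\|}\le e^{2\theta\sqrt n+\theta^2/2}$ and $kt/\gamma\le C\sqrt n\,2^{-n/\gamma}$. The bound tends to zero, because $n/\gamma\to\infty$ and $\gamma\ge n/\log n$. Hence
\[
\Prob{\sigma(\mathcal A)\le T_b}\le\int_0^b\exp\big(-\tau^2a^{2/\gamma}/4\big)\,da+o(1)\longrightarrow0
\]
by dominated convergence. Since $b$ is arbitrary, the proposition follows.
\end{proof}

\end{document}
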